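# A Sharp Gap Between the Tail Sensitivities of CVaR and VaR for Symmetric and Right-Skewed Stable Losses

Claude

*Autonomous unpublished manuscript*

Conditional value at risk (CVaR) is often said to react more strongly than value at risk (VaR) to a misspecified tail. In this paper, we determine by how much for mean-zero stable losses with tail parameter $\xi\in(1,2)$ and skewness $\beta\ge0$. We compare the relative rates at which the two measures grow as $\xi$ decreases. At every level where VaR is positive, the rate of CVaR exceeds that of VaR by more than $1/[\xi(\xi-1)]$, which is the gap for a Pareto loss. This constant is the best possible for each such $\xi$ and $\beta$. The bound fails at some levels for every $\beta<0$, and for $\beta=-1$ the order is reversed wherever VaR is positive. We also obtain sharp elementary bounds on the ratio of CVaR to VaR in the symmetric case.

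*Key words*: risk measures; sensitivity analysis; stable distributions; model risk

## 1. Introduction

The $\alpha$-VaR of a loss, $v_\alpha$, is its $\alpha$ quantile. The $\alpha$-CVaR, $c_\alpha$, is the average of its quantiles above level $\alpha$. A recurring argument for VaR is that it depends less on the far tail (Cont et al. 2010, Kou et al. 2013), which data identify poorly (Heyde and Kou 2004).

Hong and Liu (2009, §5.2) measure this effect by simulation. They take a symmetric stable loss with tail parameter $\xi=1.7$ and set $\alpha=0.95$. They find that changing $\xi$ by $0.1$ changes CVaR by about 20.6% and VaR by about 6.5%. We ask how much of this difference is guaranteed, whatever the level, the tail parameter, and the skewness.

Let primes denote derivatives in $\xi$, and define the *sensitivity gap*

$$
\Delta=\left(-\frac{c_\alpha'}{c_\alpha}\right)-\left(-\frac{v_\alpha'}{v_\alpha}\right)=-\frac{d}{d\xi}\log\frac{c_\alpha}{v_\alpha}.
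\tag{1}
$$

Each relative sensitivity depends on how the scale of the loss is normalized as $\xi$ varies, but the gap does not. A Pareto loss with tail $x^{-\xi}$ has $c_\alpha/v_\alpha=\xi/(\xi-1)$, so its gap is $1/[\xi(\xi-1)]$ at all levels.

Our main result is that every mean-zero stable loss with $1<\xi<2$ and fixed skewness $\beta\ge0$ satisfies

$$
\Delta>\frac1{\xi(\xi-1)}\qquad\text{whenever }v_\alpha>0.
\tag{2}
$$

The right-hand side is the limit of $\Delta$ as $\alpha\to1$. Thus the Pareto approximation always understates the extra sensitivity of CVaR in these models. The condition $\beta\ge0$ is necessary for (2) to hold at all these levels. The inequality does not follow from power-law tails alone, because it fails for Student's $t$ family.

The closest work in risk management is by Stoyanov et al. (2013a, b). They study the sensitivity of CVaR to tail thickness, and the influence of the parameters of stable and Student models on both risk measures. The limit $c_\alpha/v_\alpha\to\xi/(\xi-1)$ for regularly varying tails is a classical consequence of Karamata's theorem. In probability, Simon (2014) compares powers of positive stable variables across indices in the stochastic and convex orders, and Pinelis (2011) proves monotonicity of tail ratios in Student's family. To our knowledge, none of these works bounds (1) at all levels.

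The proof has two steps. We first show that the relative sensitivity of VaR increases with the level, using theorems of Yamazato (1978), Bondesson (1992), and Simon (2011). This gives only the sign of $\Delta$. To obtain the constant, we bound the excess in (2) from below by the integral of a product of two functions that change sign at the same point. This step uses a shift of a Mellin transform, a device familiar from the fluctuation theory of stable processes (e.g., Kuznetsov and Pardo 2013).

Section 2 collects the background, and §3 expresses the gap as a tail average. In §4, we prove (2) and then treat left-skewed losses and higher tail moments. Section 5 returns to the example of Hong and Liu, and §6 concludes.

## 2. Background on Stable Losses

Throughout, $1<\xi<2$, and $\beta\in[-1,1]$ is held fixed when $\xi$ varies. The loss $L$ has mean zero and characteristic function

$$
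\mathrm E[e^{itL}]=\exp\{-t^\xi[1-i\beta\tan(\pi\xi/2)]\},\qquad t>0.
$$

The following facts are in Zolotarev (1986, Chapter 2). The density of $L$ is positive, and

$$
\rho=\Pr\{L>0\}=\frac12+\frac1{\pi\xi}\arctan\left(\beta\tan\frac{\pi\xi}2\right).
$$

Hence $v_\alpha>0$ exactly when $1-\rho<\alpha<1$. We call these levels *admissible*.

For $\beta>0$, the arctangent is negative and has a positive derivative in $\xi$, so $\rho<1/2$ and $\rho'>0$. Because $\rho-1/2$ is odd in $\beta$, the derivative $\rho'$ always has the sign of $\beta$. We write

$$
\gamma=\xi-1,\qquad a=\xi\rho.
$$

Then $0<\gamma\le a\le1$, and $a=1$ only when $\beta=-1$.

Let $Z=[1+\beta^2\tan^2(\pi\xi/2)]^{-1/(2\xi)}L$. The gap is the same for $Z$ and $L$, so from now on $v_\alpha$ and $c_\alpha$ refer to $Z$. Note that $Z=L$ when $\beta=0$. For $-1<\operatorname{Re}s<\xi$,

$$
M(s)=\mathrm E[Z^s1_{\{Z>0\}}]=\frac1\pi\,\Gamma(s)\sin(\pi\rho s)\,\Gamma(1-s/\xi).
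\tag{3}
$$

For $0<b<1$, let $A_b$ be the positive stable variable with $\mathrm E[e^{-zA_b}]=e^{-z^b}$. Its density is positive on $(0,\infty)$, and

$$
\mathrm E[A_b^s]=\frac{\Gamma(1-s/b)}{\Gamma(1-s)},\qquad \operatorname{Re}s<b.
\tag{4}
$$

If $a<1$, comparing (3) and (4) gives Zolotarev's factorization

$$
\Pr\{Z>x\}=\rho\Pr\{(A_a/A_\rho)^\rho>x\},\qquad x>0,
\tag{5}
$$

where $A_a$ and $A_\rho$ are independent. We also need three published results.

**Lemma 2.1 (Yamazato 1978).** *An infinitely divisible distribution on $[0,\infty)$ is unimodal if its Lévy measure has a density $\ell(y)/y$ with $\ell$ nonincreasing.*

**Lemma 2.2 (Simon 2011).** *If $0<b\le1/2$, then $\log A_b$ has a log-concave density.*

**Lemma 2.3 (Bondesson 1992, Chapter 5).** *If $0<b\le1$, the density proportional to $e^{-y^b}$ on $(0,\infty)$ is a generalized gamma convolution. That is, for some $d_0\ge0$ and some nonnegative measure $U$ on $(0,\infty)$, its Laplace transform is*

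$$
\exp\left\{-d_0\zeta-\int\log(1+\zeta/t)\,U(dt)\right\}.
$$

## 3. A Closed-Form Expression of the Sensitivity Gap

Let $f$ be the density of $Z$. For $x>0$, let $G(x)=\Pr\{Z>x\}$ and $p(x)=xf(x)$. Treating $G$ as a function of the two parameters $(\xi,\rho)$, define

$$
R_1=-\frac{\partial_\xi G}{p},\qquad R_2=-\frac{\partial_\rho G}{p},\qquad R=R_1+\rho'R_2.
$$

Let $\tilde h(s)=\int_0^\infty x^{s-1}h(x)\,dx$ denote the Mellin transform, and let $\psi$ be the digamma function. For $0<\operatorname{Re}s<\xi$, we have $\tilde p(s)=M(s)$ and $\tilde G(s)=M(s)/s$. Differentiating gives

$$
\begin{aligned}
\widetilde{R_1p}(s)&=-\xi^{-2}\psi(1-s/\xi)M(s),\\
\widetilde{R_2p}(s)&=-\Gamma(s)\cos(\pi\rho s)\Gamma(1-s/\xi).
\end{aligned}
\tag{6}
$$

To justify this, note that $\rho\le1/\xi<(1+1/\xi)/2$. By Stirling's formula, all these transforms decay exponentially in vertical strips, locally uniformly in the parameters. We may therefore differentiate the inversion integrals and move their contours. The inversion integral for $G$ extends slightly beyond the range of $\rho$, which defines the partial derivatives when $\beta=\pm1$.

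It also follows that $p$, $R_1p$, and $R_2p$ are real analytic in $x>0$. They are $O(x^{-\sigma})$ for each $\sigma\in(0,\xi)$, locally uniformly in the parameters.

**Lemma 3.1.** *As $x\downarrow0$,*

$$
R_1(x)\to-\xi^{-2}\psi(1+1/\xi)\qquad\text{and}\qquad R(x)p(x)\to-\rho'.
$$

*If $\beta>-1$, there are constants $C>0$ and $C_1$ such that, as $x\to\infty$,*

$$
p(x)\sim Cx^{-\xi}\qquad\text{and}\qquad R(x)=\xi^{-1}\log x+C_1+o(1).
$$

**Proof.** Move the contours to $\operatorname{Re}s=-3/2$. The only pole of $M$ that is crossed is a simple pole at $-1$, which gives the limit of $R_1$. The transform of $R_2p$ also has a pole at $0$, with residue $-1$. Thus $R_2p\to-1$, while $p\to0$.

Next, move the contours to $\operatorname{Re}s=3\xi/2$, crossing only $s=\xi$. Near this point,

$$
M(s)=\frac C{\xi-s}+O(1),\qquad-\psi(1-s/\xi)=\frac\xi{\xi-s}+O(1),
$$

where $C=\xi\Gamma(\xi)\sin(\pi a)/\pi>0$. Therefore,

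$$
p(x)=Cx^{-\xi}+O(x^{-3\xi/2}),\qquad R(x)p(x)=Cx^{-\xi}(\xi^{-1}\log x+C_1)+O(x^{-3\xi/2}).\qquad\square
$$

**Theorem 3.1.** *Let $\alpha$ be admissible, and write $v=v_\alpha$. Then*

$$
-\frac{v_\alpha'}{v_\alpha}=R(v),\qquad
\Delta=\frac{\int_v^\infty[R(x)-R(v)]\,p(x)\,dx}{\int_v^\infty p(x)\,dx}.
\tag{7}
$$

*If $\beta>-1$, then $\Delta\to1/[\xi(\xi-1)]$ as $\alpha\uparrow1$.*

**Proof.** Differentiating $G(v_\alpha)=1-\alpha$ gives the first formula. Also,

$$
(1-\alpha)c_\alpha=\int_v^\infty p(x)\,dx=(1-\alpha)v+\int_v^\infty G(x)\,dx.
$$

The bounds above, with $\sigma>1$, allow differentiation under the last integral. The terms containing $v'$ cancel, leaving $(1-\alpha)c_\alpha'=-\int_v^\infty Rp\,dx$. This proves (7).

If $\beta>-1$, Lemma 3.1 shows that the limit of $\Delta$ as $v\to\infty$ is

$$
\frac1\xi\cdot\frac{\int_1^\infty t^{-\xi}\log t\,dt}{\int_1^\infty t^{-\xi}\,dt}=\frac1{\xi(\xi-1)}.\qquad\square
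$$

**Remark 3.1.** The formula for $c_\alpha'$ is the conditional expectation in Theorem 3.1 of Hong and Liu (2009), for a loss generated by inversion. The pathwise derivative on $\{Z>0\}$ is then $-ZR(Z)$.

## 4. Bounds on the Sensitivity Gap

### 4.1. A Sign-Change Lemma

Differentiating a stable Laplace transform in its index produces a logarithm. The next lemma shows that this factor creates at most one sign change.

**Lemma 4.1.** *Let $0<b<1$, $\delta\ge0$, and $\tau,z_0>0$. Suppose that $h$ is continuous on $(0,\infty)$ and has the absolutely convergent Laplace transform*

$$
-z^{-\delta}e^{-\tau z^b}\log(z/z_0),\qquad z>0.
$$

*Then $H(y)=-\int_0^ye^{-z_0t}h(t)\,dt$ is a positive multiple of a unimodal probability density. In particular, there are no $y_1<y_2$ with $h(y_1)>0>h(y_2)$.*

**Proof.** The Laplace transform of $H$ is

$$
\frac{\log(1+z/z_0)}z\cdot(z+z_0)^{-\delta}\cdot e^{-\tau(z+z_0)^b}.
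\tag{8}
$$

Up to constants, the last two factors are the transforms of a gamma law and a tempered stable law. Their functions $\ell$ are $\delta e^{-z_0y}$ and $\tau b\,y^{-b}e^{-z_0y}/\Gamma(1-b)$, both nonincreasing.

For the first factor, consider the Stieltjes function

$$
S(z)=\frac{\log(1+z)}z=\int_0^1\frac{dt}{1+tz}.
$$

The exponential representation of such functions (Schilling et al. 2012, Theorem 6.10, applied to $1/S$) gives

$$
\log S(z)=-\int_0^\infty\left(\frac1t-\frac1{t+z}\right)\eta(t)\,dt,\qquad\eta(t)=-\frac1\pi\arg S(-t+i0).
$$

Here $\eta(t)=0$ for $t<1$, and

$$
\eta(t)=\frac12+\frac1\pi\arctan\frac{\log(t-1)}\pi\qquad\text{for }t>1.
$$

Thus $\eta$ is nondecreasing. It follows that $S$ is the transform of an infinitely divisible law with Lévy density

$$
\int_0^\infty e^{-ty}\eta(t)\,dt=\frac1y\int_1^\infty e^{-ty}\,d\eta(t),
$$

so its function $\ell$ is also nonincreasing. Rescaling preserves this property, and the functions $\ell$ add under convolution. Lemma 2.1 therefore applies to (8). $\square$

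### 4.2. Monotonicity in the Level

We treat the two components of $R$ separately.

**Proposition 4.1.** *If $\rho\le1/2$, then $R_1$ is nondecreasing on $(0,\infty)$.*

**Proof.** Note that $a<1$. Let $k(y)$ be $y$ times the density of $A_a$, and let $k_1(y)=\partial_a\Pr\{A_a\le y\}$. By (4), their Mellin transforms are $\mathrm E[A_a^s]$ and $-a^{-2}\psi(1-s/a)\mathrm E[A_a^s]$. Inverting along $\operatorname{Re}s=0$ shows that both functions are bounded, locally uniformly in $a$. This justifies the differentiations below.

The Laplace transforms of $k$ and $k_1$ are $az^{a-1}e^{-z^a}$ and $-z^{a-1}e^{-z^a}\log z$. For every real $\kappa$, Lemma 4.1 therefore applies to $k_1-\kappa k$, with $z_0=e^{-a\kappa}$. Hence $k_1/k$ is nondecreasing.

Let $w$ be the density of $\log A_\rho$. By (5),

$$
G(e^{\rho t})=\rho\int\Pr\{A_a>e^{t+y}\}\,w(y)\,dy.
$$

Differentiating in $\xi$ with $\rho$ fixed, and separately in $t$, gives

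$$
R_1(e^{\rho t})=\rho^2\,\frac{\int k_1(e^y)\,w(y-t)\,dy}{\int k(e^y)\,w(y-t)\,dy}.
$$

The ratio is the mean of $(k_1/k)(e^y)$ under the density proportional to $k(e^y)w(y-t)$. By Lemma 2.2, $w$ is log-concave, so these densities increase with $t$ in the likelihood ratio order. The mean is therefore nondecreasing in $t$. $\square$

**Proposition 4.2.** *If $a<1$, then $R_2$ is nondecreasing on $(0,\infty)$.*

**Proof.** The function $\Phi(z)=\int_0^\infty\exp(-zt^{1/\xi}-t)\,dt$ is entire, and its Mellin transform is $\Gamma(s)\Gamma(1-s/\xi)$. The inversion formula holds for $|\arg z|<\pi(1+1/\xi)/2$. By (3) and (6),

$$
\Phi(xe^{-i\pi\rho})=[-R_2(x)+i\pi]\,p(x).
$$

The imaginary part is positive, and $R_2(x)=-\pi\cot\arg\Phi(xe^{-i\pi\rho})$. It suffices to show that this argument is nondecreasing in $x$.

For $z>0$, a change of variable gives

$$
\Phi(z)=\zeta\int_0^\infty e^{-\zeta y}e^{-y^{1/\xi}}dy,\qquad\zeta=z^{-\xi}.
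$$

Apply Lemma 2.3 and continue the resulting formula analytically to $|\arg\zeta|<\pi$. At $\zeta=x^{-\xi}e^{i\pi a}$, a continuous version of the argument is

$$
\pi a-d_0x^{-\xi}\sin(\pi a)-\int\arg\left(1+\frac{x^{-\xi}e^{i\pi a}}t\right)U(dt).
$$

Because $0<a<1$, this is nondecreasing in $x$. $\square$

### 4.3. The Sharp Constant

Define

$$
m(s)=\frac{\Gamma(s+\gamma)}{\Gamma(s)}\cdot\frac{\sin(\pi\rho s+\pi a)}{\sin(\pi\rho s)},\qquad-\gamma<\operatorname{Re}s<1.
$$

The singularity at $s=0$ is removable. The main step is to show that $m$ is the transform of a kernel that changes sign exactly at the origin.

**Proposition 4.3.** *Suppose that $a<1$. There is a function $K$, negative on $(-\infty,0)$ and positive on $(0,\infty)$, such that*

$$
m(s)-m(s_0)=\int_{-\infty}^\infty(e^{-sr}-e^{-s_0r})K(r)\,dr
\tag{9}
$$

*whenever $\operatorname{Re}s$ and $\operatorname{Re}s_0$ lie in $(-\gamma,1)$. Moreover, $\int e^{-\sigma r}\min\{1,|r|\}\,|K(r)|\,dr<\infty$ for $-\gamma<\sigma<1$.*

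**Proof.** Write $m=m_1+m_2$, where

$$
\begin{aligned}
m_1(s)&=\frac{\Gamma(s+\gamma)}{\Gamma(s)}\,[\cos(\pi a)+\sin(\pi a)\cot(\pi s)],\\
m_2(s)&=\frac{\Gamma(s+\gamma)}{\Gamma(s)}\,\sin(\pi a)\,[\cot(\pi\rho s)-\cot(\pi s)].
\end{aligned}
$$

We first consider $m_1$. Let $B(x,y)=\Gamma(x)\Gamma(y)/\Gamma(x+y)$. The reflection formula gives

$$
\Gamma(\xi)\Gamma(-\gamma)=-\frac\pi{\sin(\pi\gamma)},\qquad
\frac{\Gamma(1-s)}{\Gamma(1-s-\gamma)}=\frac{\Gamma(s+\gamma)}{\Gamma(s)}\cdot\frac{\sin(\pi(s+\gamma))}{\sin(\pi s)}.
$$

Expanding the sines, we obtain

$$
m_1(s)=\frac{\Gamma(\xi)}\pi\big[\sin(\pi(a-\gamma))\,B(s+\gamma,-\gamma)-\sin(\pi a)\,B(1-s,-\gamma)\big].
$$

For $\operatorname{Re}z>0$ and $\operatorname{Re}z_1>0$, analytic continuation of the beta integral in its second argument gives

$$
B(z,-\gamma)-B(z_1,-\gamma)=\int_0^\infty(e^{-zr}-e^{-z_1r})(1-e^{-r})^{-\xi}\,dr.
$$

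Thus $m_1$ satisfies (9) with the kernel

$$
K_1(r)=\frac{\Gamma(\xi)}\pi\,\frac{e^r}{|e^r-1|^\xi}\big[\sin(\pi(a-\gamma))\,1_{\{r>0\}}-\sin(\pi a)\,1_{\{r<0\}}\big].
$$

This kernel has the required integrability because $\xi<2$. It is nonnegative for $r>0$ because $0\le a-\gamma<1$.

Next, factor $m_2$ as

$$
m_2(s)=\frac{\sin(\pi a)}{\pi\rho}\cdot\frac{\Gamma(s+\gamma)}{\Gamma(s+1)}\cdot\frac{\pi\rho s}{\sin(\pi\rho s)}\cdot\frac{\sin(\pi(1-\rho)s)}{\sin(\pi s)}.
$$

For $-\gamma<\operatorname{Re}s<1$, the last three factors are the two-sided Laplace transforms of

$$
\frac{(e^r-1)^{-\gamma}1_{\{r>0\}}}{\Gamma(1-\gamma)},\qquad
\frac1{4\rho\cosh^2(r/(2\rho))},\qquad
\frac{\sin(\pi\rho)}{2\pi[\cosh r-\cos(\pi\rho)]}.
$$

By convolution, $m_2(s)=\int e^{-sr}K_2(r)\,dr$ for a continuous, strictly positive function $K_2$. Hence $K=K_1+K_2$ satisfies (9) and is positive for $r>0$.

It remains to find the sign for $r<0$. Start from

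$$
K_2(r)=\frac1{2\pi i}\int_{\operatorname{Re}s=1/2}m_2(s)e^{sr}\,ds.
$$

Move the contour to lines $\operatorname{Re}s=\sigma_j\to\infty$ at distance at least $1/4$ from $\mathbb Z\cup\rho^{-1}\mathbb Z$. On these lines, $|m_2(s)|$ is at most a fixed multiple of $|s|^\gamma e^{-2\pi\rho|\operatorname{Im}s|}$. Because $r<0$, the integrals along them tend to zero. The residues of the two cotangents give

$$
K_2(r)=\frac{\sin(\pi a)}\pi\left[\sum_{n\ge1}\frac{\Gamma(n+\gamma)}{\Gamma(n)}e^{nr}-\frac1\rho\sum_{n\ge1}\frac{\Gamma(n/\rho+\gamma)}{\Gamma(n/\rho)}e^{nr/\rho}\right].
$$

The first sum equals $\Gamma(\xi)e^r(1-e^r)^{-\xi}$, so its contribution cancels $K_1(r)$. Therefore,

$$
K(r)=-\frac{\sin(\pi a)}{\pi\rho}\sum_{n\ge1}\frac{\Gamma(n/\rho+\gamma)}{\Gamma(n/\rho)}e^{nr/\rho}<0.\qquad\square
$$

We can now prove the main result.

**Theorem 4.1.** *Let $1<\xi<2$ and $0\le\beta\le1$. Then, at every admissible level,*

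$$
\Delta>\frac1{\xi(\xi-1)}.
$$

*For each such $\xi$ and $\beta$, the right-hand side is the infimum of $\Delta$ over the admissible levels.*

**Proof.** Fix $v=v_\alpha>0$, and let

$$
u(x)=\xi^2[R_1(x)-R_1(v)]\,p(x).
$$

By Proposition 4.1, $u\le0$ on $(0,v)$, $u(v)=0$, and $u\ge0$ on $(v,\infty)$. With $\kappa=\xi^2R_1(v)$, Equation (6) gives

$$
\tilde u(s)=-[\psi(1-s/\xi)+\kappa]\,M(s).
$$

In particular, $u$ is not identically zero. Define

$$
V(x)=\frac1x\int_x^\infty[\gamma u(t)-\xi p(t)]\,dt-u(x).
$$

For $1<\operatorname{Re}s<\xi$, the recurrences for $\Gamma$ and $\psi$ give

$$
\begin{aligned}
\tilde V(s)&=\frac{(\xi-s)\tilde u(s)-\xi M(s)}{s-1}\\
&=-\frac\xi\pi\,\Gamma(s-1)\sin(\pi\rho s)\,\Gamma(2-s/\xi)\,[\psi(2-s/\xi)+\kappa].
\end{aligned}
\tag{10}
$$

The last expression is analytic for $1<\operatorname{Re}s<2\xi$ and decays exponentially there. It satisfies

$$
\tilde V(s+\xi)=\xi\,m(s)\,\tilde u(s),\qquad\operatorname{Re}s=1/2.
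$$

Move the inversion contour for $V$ to $\operatorname{Re}s=\xi+1/2$, and apply (9) with $s_0=1/2$. Then

$$
\frac{x^\xi V(x)}\xi=m(1/2)\,u(x)+\int_{-\infty}^\infty[u(xe^r)-e^{-r/2}u(x)]\,K(r)\,dr.
$$

Fubini's theorem applies because $\tilde u$ decays exponentially and, for $s=1/2+it$,

$$
|e^{-sr}-e^{-r/2}|\le(2+|t|)\,e^{-r/2}\min\{1,|r|\}.
$$

At $x=v$, the identity reduces to

$$
\frac{v^\xi V(v)}\xi=\int_{-\infty}^\infty u(ve^r)K(r)\,dr.
\tag{11}
$$

By Proposition 4.3, the integrand is nonnegative, and it is positive on a set of positive measure. Thus $V(v)>0$, which means that $\gamma\int_v^\infty u\,dx>\xi\int_v^\infty p\,dx$. Equivalently,

$$
\frac{\int_v^\infty[R_1(x)-R_1(v)]\,p(x)\,dx}{\int_v^\infty p(x)\,dx}>\frac1{\xi\gamma}.
$$

The contribution of $\rho'R_2$ to (7) is nonnegative, by Proposition 4.2 and $\rho'\ge0$. This proves the inequality. The limit in Theorem 3.1 identifies the infimum. $\square$

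If $\beta\ge0$, an admissible level remains admissible as $\xi$ increases. Integrating Theorem 4.1 therefore gives a bound for finite changes.

**Corollary 4.1.** *Let $0\le\beta\le1$ and $1<\xi_1<\xi_2<2$, and let $\alpha$ be admissible at $\xi_1$. Then*

$$
\left(1-\frac1{\xi_1}\right)\frac{c_\alpha(\xi_1)}{v_\alpha(\xi_1)}>\left(1-\frac1{\xi_2}\right)\frac{c_\alpha(\xi_2)}{v_\alpha(\xi_2)}.
$$

**Remark 4.1.** Student's $t$ law with $\xi$ degrees of freedom also has tail index $\xi$. If $f_\xi$ is its density, then $(1-\alpha)c_\alpha=(\xi+v_\alpha^2)f_\xi(v_\alpha)/(\xi-1)$. Hence

$$
\left(1-\frac1\xi\right)\frac{c_\alpha}{v_\alpha}\sim\frac{2f_\xi(0)^2}{\alpha-1/2}\qquad\text{as }\alpha\downarrow1/2.
$$

Because $f_\xi(0)$ is strictly increasing in $\xi$, Corollary 4.1 and inequality (2) both fail for this family.

### 4.4. Left-Skewed Losses

The next theorem shows that the range of $\beta$ in Theorem 4.1 cannot be enlarged.

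**Theorem 4.2.** *Let $1<\xi<2$. If $\beta<0$, then $\Delta\to-\infty$ as $\alpha\downarrow1-\rho$. If $\beta=-1$, then $\Delta<0$ at every admissible level.*

**Proof.** If $\beta<0$, then $\rho'<0$. By Lemma 3.1, $R(v)\to+\infty$ as $v\downarrow0$, whereas $\int_v^\infty Rp\,dx\big/\int_v^\infty p\,dx$ has a finite limit. The first claim follows from (7).

Now let $\beta=-1$. Then $\rho=1/\xi$ and $M(s)=\Gamma(s)/\Gamma(\rho s)$. Differentiating $M(s)/s$ shows that $Rp$ has Mellin transform $-\xi^{-2}\psi(\rho s)M(s)$. For $\tau>0$, define

$$
\begin{aligned}
h_\tau(y)&=\frac1y\,[\log y+\xi^2R(\tau y^{-\rho})]\,p(\tau y^{-\rho})\\
&=\frac1{2\pi i}\int_{\operatorname{Re}s=1}\Gamma(s)\,\tau^{-s}\,\frac{y^{\rho s-1}}{\Gamma(\rho s)}\,[\log y-\psi(\rho s)]\,ds.
\end{aligned}
$$

For $\operatorname{Re}q>0$, the function $y^{q-1}[\log y-\psi(q)]/\Gamma(q)$ has Laplace transform $-z^{-q}\log z$. By Fubini's theorem, $h_\tau$ has Laplace transform $-e^{-\tau z^\rho}\log z$. Let $H_\tau$ be the unimodal function of Lemma 4.1, extended by zero to $y\le0$.

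Suppose that $x_1<x_2$ and $R(x_1)<R(x_2)$. Choose $y$ such that

$$
\xi^2R(x_1)<-\log y<\xi^2R(x_2),
$$

and put $\tau_j=x_jy^\rho$. Then $h_{\tau_1}(y)<0<h_{\tau_2}(y)$.

By unimodality, $H_{\tau_1}$ is nondecreasing on $(-\infty,y]$. Because $\tau_2>\tau_1$, Equation (8) shows that $H_{\tau_2}$ is the convolution of $H_{\tau_1}$ with a positive measure on $[0,\infty)$. Thus $H_{\tau_2}$ is also nondecreasing on $(-\infty,y]$, which contradicts $h_{\tau_2}(y)>0$.

Hence $R$ is nonincreasing. It is analytic and nonconstant, so it is strictly decreasing. Equation (7) now gives $\Delta<0$. $\square$

**Remark 4.2.** The reversal is not confined to levels where VaR is close to zero. For any fixed $\xi$ and any $\alpha\in(1-1/\xi,1)$, continuity gives $\Delta<0$ for all $\beta$ sufficiently close to $-1$.

### 4.5. Higher Tail Moments

For $0<\lambda<\xi$, let $\Delta_\lambda$ be the gap (1) with $c_\alpha$ replaced by $(\mathrm E[Z^\lambda\mid Z\ge v_\alpha])^{1/\lambda}$. The Pareto value is now $1/[\xi(\xi-\lambda)]$. The next theorem shows that CVaR is the tail mean of lowest order for which the Pareto bound holds throughout the range of $\xi$.

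**Theorem 4.3.** *If $0\le\beta\le1$ and $1\le\lambda<\xi<2$, then $\Delta_\lambda>1/[\xi(\xi-\lambda)]$ at every admissible level. If $\beta=0$, $0<\lambda<1$, and $1+\lambda<\xi<2$, the reverse inequality holds for $\alpha>1/2$ sufficiently close to $1/2$.*

**Proof.** As in Theorem 3.1, $\Delta_\lambda$ is given by (7) with $p(x)$ replaced by $x^{\lambda-1}p(x)$.

For the first claim, we may assume that $\lambda>1$. Put $d=\xi-\lambda\in(0,\gamma)$. In the proof of Theorem 4.1, take instead

$$
V(x)=x^{-\lambda}\int_x^\infty t^{\lambda-1}[d\cdot u(t)-\xi p(t)]\,dt-u(x).
$$

This multiplies (10) by $(s-1)/(s-\lambda)$, and so replaces $m(s)$ by $m(s)+(\gamma-d)m(s)/(s+d)$. Applying (9) with $s_0=-d$ and using Fubini's theorem, we find that

$$
\frac{m(s)}{s+d}=\int_{-\infty}^\infty e^{-(s+d)r}J(r)\,dr,\qquad\operatorname{Re}s=1/2,
$$

where

$$
J(r)=\begin{cases}\int_{-\infty}^re^{yd}K(y)\,dy,&r<0,\\[2pt]
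m(-d)-\int_r^\infty e^{yd}K(y)\,dy,&r>0.\end{cases}
$$

Thus (11) holds with the kernel $K^*(r)=K(r)+(\gamma-d)e^{-rd}J(r)$, which is negative for $r<0$.

For $r>0$, note that $m_2(-d)\ge\int_r^\infty e^{yd}K_2(y)\,dy$ and

$$
m_1(-d)=\frac1\pi\,\Gamma(\gamma-d)\Gamma(1+d)\sin(\pi(a-d))>0.
$$

Because $e^{\gamma y}K_1(y)$ is nonincreasing for $y>0$, it follows that

$$
J(r)\ge-\int_r^\infty e^{yd}K_1(y)\,dy\ge-\frac{e^{rd}K_1(r)}{\gamma-d}.
$$

Hence $K^*(r)\ge K_2(r)>0$. The rest of the proof of Theorem 4.1 gives $\Delta_\lambda>1/(\xi d)$.

For the second claim, let $\alpha\downarrow1/2$. By (6) and Lemma 3.1,

$$
\Delta_\lambda\to\frac{\psi(1+1/\xi)-\psi(1-\lambda/\xi)}{\xi^2}
=\frac1{\xi(\xi-\lambda)}+\frac{\psi(1+1/\xi)-\psi(2-\lambda/\xi)}{\xi^2}.
$$

The last term is negative when $\xi>1+\lambda$, because $\psi$ is increasing. $\square$

## 5. The Symmetric Example

We now take $\beta=0$, so that $\mathrm E[e^{itL}]=e^{-|t|^\xi}$, as in Hong and Liu (2009). In this case the sensitivities can also be compared in absolute value. Let $\phi$ and $z_\alpha$ be the standard normal density and $\alpha$ quantile.

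**Corollary 5.1.** *Let $\beta=0$, $1<\xi<2$, and $1/2<\alpha<1$. Then $|v_\alpha'|/v_\alpha<-c_\alpha'/c_\alpha$, and*

$$
\frac{\phi(z_\alpha)}{2(1-\alpha)z_\alpha}<\left(1-\frac1\xi\right)\frac{c_\alpha}{v_\alpha}<\frac{\tan(\pi(1-\alpha))}{\pi(1-\alpha)}.
\tag{12}
$$

*For each $\alpha$, these are the best bounds that do not depend on $\xi$.*

**Proof.** Theorem 4.1 gives $-v_\alpha'/v_\alpha<-c_\alpha'/c_\alpha$. Because $R=R_1$ is nondecreasing, Lemma 3.1 and (6) give

$$
\frac{v_\alpha'}{v_\alpha}\le\frac{\psi(1+1/\xi)}{\xi^2}<\frac{\psi(2)}{\xi^2},
\qquad
-\frac{c_\alpha'}{c_\alpha}\ge\frac{\int_0^\infty Rp\,dx}{\int_0^\infty p\,dx}=-\frac{\psi(1-1/\xi)}{\xi^2}>-\frac{\psi(1/2)}{\xi^2}.
$$

The first claim follows from $\psi(2)<1<-\psi(1/2)$.

By Corollary 4.1, the middle term of (12) is strictly decreasing in $\xi$. By (3),

$$
(1-\alpha)c_\alpha=\frac1\pi\,\Gamma(1-1/\xi)-\mathrm E[L\,1_{\{0<L<v_\alpha\}}].
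$$

As $\xi\uparrow2$, $L$ converges in distribution to $N(0,2)$, and this identity gives the lower bound as the limit. As $\xi\downarrow1$, $L$ converges to a standard Cauchy variable, so $v_\alpha\to\cot(\pi(1-\alpha))$. Also, $(1-1/\xi)\Gamma(1-1/\xi)\to1$. This gives the upper bound as the other limit. $\square$

At $\xi=1.7$ and $\alpha=0.95$, Hong and Liu (2009) report the Monte Carlo estimates $c_\alpha=5.0$, $c_\alpha'=-10.3$, $v_\alpha=2.6$, and $v_\alpha'=-1.7$. They compare with our bounds as follows.

| Quantity | From their estimates | Proved bound |
|---|---|---|
| $\Delta$ | 1.41 | above 0.84, at every $\alpha>1/2$ |
| $c_\alpha/v_\alpha$ | 1.92 | between 1.52 and 2.45 |

Corollary 4.1 also quantifies the misspecification that they discuss. Suppose that the true tail parameter is $1.7$, but a risk manager uses $1.8$ and chooses the scale so that the model VaR is exactly right. Then the true CVaR exceeds the model CVaR by more than 7.9%. This holds at every level with positive VaR, and for every common skewness $\beta\ge0$.

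## 6. Conclusions

For mean-zero stable losses with $1<\xi<2$ and $\beta\ge0$, the gap between the relative tail sensitivities of CVaR and VaR exceeds its Pareto value wherever VaR is positive. Neither the constant nor the range of $\beta$ can be improved. For $-1<\beta<0$, the gap is negative near the lowest admissible level and positive near level one, but we have not determined whether it changes sign only once. Losses with nonzero mean are not covered, because relative sensitivities depend on the location.
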